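# The Size of Ideal Mixed-Integer Optimization Formulations for Constrained and Oblique Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer optimization formulations of a trained tree ensemble when the decision must satisfy linear side constraints, or when the trees have oblique splits. Biggs and Perakis raised both cases as open directions. For every fixed number $d$ of features, we determine the worst-case size of an ideal formulation up to a factor $n^{o(1)}$, where $n$ is the total number of leaves. With axis-aligned splits and any fixed positive number of side constraints, the size is $n^{\alpha(d)}$. Here $\alpha(d)=(3d-2)/4$ for even $d$, and $\alpha(d)=(3d-2)/4+1/(4d-8)$ for odd $d\ge3$. If each tree uses one feature, the size is $n^{\lceil d/2\rceil}$. With oblique splits it is $n^d$, so enumerating all cells is essentially optimal. The upper bounds are explicit constructions. The lower bounds are unconditional and allow arbitrary auxiliary variables. They also apply to the product of the size of a non-ideal formulation and the number of nodes needed to solve it by branching on splits.

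## 1 Introduction

Tree ensembles are often trained to predict the outcome of a decision and then embedded in a mixed-integer optimization (MIO) model that chooses the decision [4, 20]. One reason to use MIO is that decisions are rarely unrestricted. Spending must respect a budget, and the ingredients of a mixture must add up. The solver's performance depends on how tight the linear relaxation is and on how large it is. The tightest formulations, called *ideal*, describe the convex hull of the feasible set.

Biggs and Perakis [5] give small ideal formulations for a single tree and for an ensemble on a single feature. They show that one budget constraint can destroy idealness, and they note that their constructions rely on axis-aligned splits. They close by asking what can be done with polyhedral constraints and with oblique trees.

An ideal formulation always exists. The splits of an ensemble with $n$ leaves cut $\mathbb R^d$ into $O(n^d)$ cells, and one can take the union of the feasible parts of these cells. The question is how much better than this enumeration a formulation can be.

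### 1.1 Contributions

We answer this question for every fixed $d$. Put $\alpha(1)=\alpha(2)=1$, and for $d\ge3$ put
$$\alpha(d)=d-1-\sigma,\qquad \sigma=\frac{\lfloor (d-2)^2/4\rfloor}{d-2}.$$
An axis-aligned ensemble is *additive* if each tree splits on only one feature. Table 1 gives the exponent of $n$ in the worst-case size of the smallest ideal formulation.

**Table 1.** Optimal size exponents (Theorems 1 and 2).

| Ensemble | Exponent | $d=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Additive, with side constraints | $\lceil d/2\rceil$ | 1 | 2 | 2 | 3 | 3 |
| Axis-aligned, with side constraints | $\alpha(d)$ | 1 | 2 | 5/2 | 10/3 | 4 |
| Oblique, with or without side constraints | $d$ | 2 | 3 | 4 | 5 | 6 |

The results have three consequences for modeling.

First, the whole increase in the exponent comes from the first side constraint. An unconstrained additive ensemble has an ideal formulation of linear size. The single constraint $w_1+\dots+w_d\le0$ raises the exponent to $\lceil d/2\rceil$, and any fixed number of further constraints leaves it there. The same constraint suffices to reach $\alpha(d)$ for general ensembles.

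Second, a few oblique directions are as hard as arbitrary ones. In the plane, axis-aligned ensembles have ideal formulations of size $O(n\log n)$, even with side constraints. Allowing splits on $w_1+w_2$ as well forces size $n^{2-o(1)}$.

Third, branching on splits does not avoid these costs. If a formulation has $R$ inequalities and always needs at most $L$ branch and bound leaves, then $RL$ obeys the same lower bounds. The search may adapt freely to the objective.

## 2 Preliminaries

Throughout, $d$ and the number $m$ of side constraints are fixed, and implicit constants may depend on them.

### 2.1 Tree ensembles

The feature vector $w$ lies in a domain $\mathcal D$, the intersection of a full-dimensional bounded box $\mathcal B\subset\mathbb R^d$ with $m$ halfspaces. A split is a condition $a\cdot w\le\theta$. It is *axis-aligned* if $a$ is a coordinate vector. In an *oblique* ensemble, $a$ is arbitrary.

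The split hyperplanes divide $\mathcal B$ into closed full-dimensional *cells*. Each cell $C$ lies in one leaf of each tree, and $z(C)\in\{0,1\}^n$ marks these leaves. The set to be modeled is
$$\Gamma=\{(w,z(C)) : C\text{ a cell},\ w\in C\cap\mathcal D\}.$$
For leaf scores $s\in\mathbb R^n$, the prediction is $s\cdot z$.

A point on a split hyperplane may thus be assigned to either side, consistently across trees, as in [20]. In [5], each tree breaks ties separately. Our lower bounds on ideal formulations hold under either convention. They use only points off the split hyperplanes and inequalities valid under both.

### 2.2 Mixed-integer optimization

**Definition 1.** A *formulation* is a polytope $Q$ in $(w,z)$ and auxiliary variables, with $z$ and possibly some auxiliary variables declared binary, whose feasible points project onto $\Gamma$. It is *ideal* if every extreme point of $Q$ meets the binary requirements. Its *size* is the number of inequalities. As usual, equations are not counted.

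An ideal $Q$ projects onto $\operatorname{conv}\Gamma$. This set does not depend on the scores.

To cover weaker formulations combined with branching, call a union of cells a *region* if it is obtained by prescribing the outcomes of some splits. Write $\Gamma(\rho)$ for the part of $\Gamma$ that comes from the cells of a region $\rho$.

**Definition 2.** A *relaxation scheme of size $R$* assigns to each region $\rho$ a polyhedron $Q_\rho$, with at most $R$ inequalities, whose projection contains $\Gamma(\rho)$. A *certificate* for scores $s$ is a partition of the cells into regions $\rho$ such that $s\cdot z\le\max_\Gamma s\cdot z$ holds on each $Q_\rho$. An instance *requires effort* $\Phi$ if, for every scheme of size $R\ge1$, there are scores for which every certificate has at least $\Phi/R$ regions.

For example, take a score-independent formulation with binary split variables, such as that of [20] or its strengthenings in [5], together with constraints linking them to $w$. Let $Q_\rho$ fix all split variables that are constant on $\rho$. The leaves of any completed branch and bound tree on these variables then give a certificate. The definition also allows a different reformulation at every node.

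An ideal formulation has a one-region certificate for all scores. Hence an instance that requires effort $\Phi$ has no ideal formulation of size less than $\Phi$.

## 3 Further relevant literature

MIO formulations of tree ensembles were developed by Mišić [20] and, with polyhedral constraints, by Biggs, Hariss and Perakis [4]. Ideal formulations for a single tree appear in [5] and in Kim, Richard and Tawarmalani [16]. We know of no earlier matching bounds for constrained or oblique ensembles.

Without side constraints, optimizing an axis-aligned ensemble is the weighted depth problem for boxes, which is closely related to Klee's measure problem [7, 22]. Overmars and Yap [22] partition space into $O(n^{d/2})$ pieces, in each of which the boxes reduce to $O(\sqrt n)$ slabs. A union over these pieces gives an ideal formulation of size $O(n^{(d+1)/2})$. Since $\alpha(d)>(d+1)/2$ for $d\ge5$, our results show that a budget strictly raises the exponent in these dimensions. Our block construction adapts their idea of choosing later cuts according to earlier ones. We also use meet in the middle [15] and the standard range-tree decomposition of dominance relations. The exponent $\lceil d/2\rceil$ appears in Erickson's lower bound for a restricted class of linear decision trees [12], a different model.

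Lower bounds for extended formulations rest on Yannakakis's factorization of slacks [28]; see [13, 26]. Superpolynomial bounds are known for knapsack polytopes [2, 24], and recently exponential ones [29]. Those results concern solutions with an unbounded number of items and do not give the exponent for fixed $d$. A recent sharp polynomial bound is that of Pelleriti and Pokutta for spanning trees [23].

Our lower bound follows the strategy of Chan, Lee, Raghavendra and Steurer [6], refined in [14, 17], which turns locally consistent distributions into lower bounds for all linear programs. Sunflowers were used for related purposes in [18, 25]. The new difficulty is that a budget or an oblique split makes the arguments of the trees linearly dependent, so they cannot be relabeled independently. We replace independent relabeling by one random linear map. This calls for a version of Vorob'ev's theorem [27] (see also [1]) for subspaces in place of sets of variables. One geometric step in it follows Douthitt and Oxley [9], and a smoothing step uses small-bias sets in the spirit of [21].

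## 4 Ideal formulations with side constraints

A *lift* of a finite set $S$ is a polytope $Q$ with an affine map $\pi$ such that $\pi(\operatorname{ext}Q)\subseteq S\subseteq\pi(Q)$. Let $\operatorname{size}(S)$ be the least number of inequalities in a lift. Affine maps and restriction to a face do not increase size. Simplices, Cartesian products and Balas's union of polyhedra [3] give
$$\operatorname{size}(S)\le|S|,\qquad \operatorname{size}(S+S')\le\operatorname{size}(S)+\operatorname{size}(S'),\qquad \operatorname{size}\Big(\bigcup_iS_i\Big)\le\sum_i(\operatorname{size}(S_i)+1).$$
Empty sets are omitted from unions. See [8] for background.

### 4.1 Reduction to a grid

A *grid instance of order $n$* consists of:

- a product of $d$ integer intervals, each with at most $n$ elements;
- at most $n$ boxes in this product;
- at most $\kappa=m+2d$ *monotone constraints* $\sum_i\psi_i(x_i)\le0$, where each $\psi_i$ is nondecreasing or nonincreasing.

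Let $\chi(x)$ list the indicators $\mathbf 1[x\in B]$ of all boxes and the indicators $\mathbf 1[x_i=v]$ of all coordinate values. Let $S_d(n)$ be the maximum of $\operatorname{size}\{\chi(x):x\text{ feasible}\}$ over such instances.

**Proposition 1.** *Every axis-aligned ensemble with $n$ leaves and $m$ side constraints has an ideal formulation of size $O(S_d(n))$.*

The reduction accounts for the vertices that side constraints create away from the thresholds. It is proved in Appendix A, together with two building blocks.

**Lemma 1 (Meeting in the middle).** *Let $X,X'$ be finite sets with $|X|+|X'|=\lambda\ge2$, and let $u,u'$ be vector-valued maps on them. The set of vectors $u(x)+u'(x')$, over pairs satisfying $\kappa$ conditions of the form $\psi(x)\le\psi'(x')$, has size $O(\lambda\log^\kappa\lambda)$.*

**Lemma 2 (Two features).** *$S_2(n)=O(n\log n)$. Consequently, $S_d(n)=O(n^{d-1}\log n)$ for all $d\ge2$.*

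### 4.2 Block formulation

For $d\ge4$, we divide the features into two halves. We then cut the grid into blocks within which every leaf depends on only one half, so that only the side constraints couple the halves. Most points of one half are feasible with all points of the other half of their block, or with none. Lemma 2 handles these points. Monotonicity limits the number of remaining points, and Lemma 1 pairs them up.

**Theorem 1 (Ideal formulations).** *An ensemble with $n$ leaves and $m$ side constraints has an ideal formulation of size*

*(a) $O(n^{\alpha(d)}\log^\kappa n)$ if it is axis-aligned, and $O(n\log n)$ if in addition $d\le2$;*

*(b) $O(n^{\lceil d/2\rceil}\log^\kappa n)$ if it is additive;*

*(c) $O(n^d)$ if it is oblique.*

The proof is in Appendix B. Part (c) is the usual enumeration, included for comparison. For a given $n$, none of the bounds depends on the number or depth of the trees. In particular, up to one logarithm, the one-feature result of [5] extends to two features with side constraints.

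## 5 Limits on the size of tight formulations

For axis-aligned ensembles with $d\le2$, the exponent 1 is optimal, because the hull for a single tree can have dimension at least $n-1$. The same applies to oblique ensembles with $d=1$. The next theorem covers the other cases.

**Theorem 2 (Matching lower bounds).** *Fix $\varepsilon>0$. For all sufficiently large $n$, there are instances with at most $n$ leaves as follows.*

*(a) For $d\ge3$, there is an axis-aligned ensemble, with each tree using at most two features and with the single side constraint $w_1+\dots+w_d\le0$, that requires effort $n^{\alpha(d)-\varepsilon}$.*

*(b) For $d\ge3$, there is an additive ensemble with the same constraint that requires effort $n^{\lceil d/2\rceil-\varepsilon}$.*

*(c) For $d\ge2$, let $a_1,\dots,a_{2d-1}$ be fixed integer vectors, any $d$ of which are linearly independent. There is an ensemble of $2d-1$ trees, with tree $i$ splitting only along $a_i$ and with no side constraints, that requires effort $n^{d-\varepsilon}$.*

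### 5.1 When enumeration is necessary

All three parts come from one statement about linear algebra over a finite field $F=\mathbb F_q$. The following term is borrowed from matroid theory.

**Definition 3.** Proper subspaces $E_1,\dots,E_\tau$ of $E=F^k$ form a *round family* if their union is not contained in the union of two proper subspaces of $E$.

We view a matrix $X\in F^{M\times k}$ as a linear map on $E$. It represents a decision, and its restriction $X|_{E_j}$ is the information available to tree $j$.

**Example 1.** The lines spanned by $(1,0)$, $(0,1)$ and $(1,1)$ form a round family in $F^2$. A decision is a pair of vectors, and the three trees see the first vector, the second vector and their sum. Two of these lines alone are not round. This is the distinction between three split directions and two in the plane.

**Theorem 3 (Round families force enumeration).** *Fix an odd prime $q$, a round family in $F^k$, and $\varepsilon,c>0$. Let $M$ be sufficiently large and put $N=q^M$. For every $\Omega\subseteq F^{M\times k}$ and every set $\mathcal V$ of at most $N^c$ nonnegative functions on $\Omega$, there are $\{0,1\}$-valued functions $\varphi_j$ such that*
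$$f(X)=\tau-1-\sum_{j=1}^\tau\varphi_j(X|_{E_j})$$
*has the following properties.*

*(i) $f\ge0$ on all of $F^{M\times k}$.*

*(ii) Every expression of $f|_\Omega$ as a nonnegative combination of members of $\mathcal V$ uses at least $|\Omega|N^{-\varepsilon}$ members.*

This is proved in Appendices C and D. In the application, $\mathcal V$ contains the slacks of all inequalities at all possible nodes. The theorem supplies a valid inequality whose proof needs almost one slack per decision in $\Omega$.

### 5.2 From round families to trees

Appendix E deduces Theorem 2. When thresholds are written in a large base, a tight budget imposes a whole system of linear equations on their digits. We choose the system so that the digits seen by the trees give a round family.

In part (a), each feature has $h$ blocks of digits. A tree sees the first $a$ blocks of one feature and the first $h-a$ blocks of another. We use $h$ equations to make the order of the thresholds agree with the order of the digits, and about $\sigma h$ more to obtain roundness. This leaves about $(d-1-\sigma)h$ free blocks, which matches Theorem 1.

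The same constructions apply to two other models.

**Corollary 1.** *For fixed $d\ge3$, the multiple-choice knapsack polytope with $d$ classes of at most $n$ items has worst-case extension complexity $n^{\lceil d/2\rceil\pm o(1)}$. For fixed $d\ge2$, the convex hull of the graph of a layer of $n$ ReLU neurons over a box in $\mathbb R^d$ has worst-case extension complexity $n^{d\pm o(1)}$.*

## 6 Conclusions and future work

We have determined the worst-case size exponent of ideal formulations for constrained and oblique tree ensembles in every fixed dimension. Under side constraints, axis alignment saves about a quarter of the exponent of enumeration, and additivity saves about half. With $2d-1$ split directions in general position, no saving in the exponent is possible.

These results are asymptotic, and the constants in the lower bounds are very large. We have not tested the new formulations computationally. The network formulation for two features is the natural first candidate. The lower bounds do not cover branching on leaf variables, cuts that depend on the scores, or models without leaf variables that are tailored to one score vector. It would be useful to know whether any of these can lower the exponents, and which exponents arise for ensembles trained on typical data.

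## Appendix A Proofs of Proposition 1 and Lemmas 1 and 2

**Proof of Proposition 1.** Let $S$ be the set of pairs $(w,z(C))$ with $w$ a vertex of $C\cap\mathcal D$. Any lift of $S$ is an ideal formulation. Its extreme points have binary $z$, and it projects onto $\operatorname{conv}\Gamma$. A point of $\operatorname{conv}\Gamma$ with binary $z$ lies in $\Gamma$, because the cells with a given $z$ have a convex union. This observation also holds for oblique ensembles.

Index the cells of an axis-aligned ensemble by grid points $x$. The leaves become boxes. The polytope $C(x)\cap\mathcal D$ is described by $2d+m$ inequalities whose left sides do not depend on $x$.

Fix $d$ linearly independent rows and let $w(x)$ be the basic solution. Let $I$ be the set of features with a bound among these rows. Each $i\in I$ has exactly one such bound $\theta_i(x_i)$, which increases with $x_i$. The vector $w(x)$ is an affine function of $(\theta_i(x_i))_{i\in I}$.

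The bounds on features in $I$ hold automatically at $w(x)$. Every other inequality becomes a monotone constraint on $x$. Moreover, $(w(x),z(C(x)))$ is an affine function of $\chi(x)$. Thus $S$ is a union of at most $\binom{2d+m}{d}$ affine images of the sets arising from grid instances. ∎

**Proof of Lemma 1.** After replacing values by ranks, each condition compares two integers with $O(\log\lambda)$ bits. Adding 1 to the right side makes the comparison strict. It then holds exactly when, at some position, the left bit is 0, the right bit is 1, and all higher bits agree.

Fix such a position for each condition, in one of $O(\log^\kappa\lambda)$ ways. Group the elements having the required bits by their higher bits. The pairs obtained form a union of products $X_g\times X'_g$, where the $X_g$ are disjoint and the $X'_g$ are disjoint. Each set $u(X_g)+u'(X'_g)$ has size at most $|X_g|+|X'_g|$. Take the union over groups and positions. ∎

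Below, a set *cuts* another if it meets it but does not contain it.

**Proof of Lemma 2.** For each $x_1$, the infeasible values of $x_2$ form a prefix and a suffix. Add these as at most $2n$ further boxes. Feasibility is the face on which their indicators vanish, so it suffices to treat an unconstrained instance. We use a network formulation, as in [19].

Build a balanced binary tree of intervals $I_v$ on the values of $x_1$. Let $\mathcal C_v$ be the set of boxes whose first side cuts $I_v$. These sets shrink along each path from the root and are empty at the leaves. Each box belongs to at most two of them per level.

The second sides of the boxes in $\mathcal C_v$ divide the values of $x_2$ into at most $2|\mathcal C_v|+1$ intervals, the *strips* of $v$. Each strip of $v$ lies in one strip of each child of $v$.

Create a network node for each pair of a tree node and one of its strips. Join it to the containing strip of each child. For each value of $x_2$, add an arc from a source to the root strip containing it. Merge the nodes at the leaves into a sink. There are $O(n\log n)$ arcs, and source–sink paths correspond bijectively to points $(x_1,x_2)$.

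The coordinate indicators are read from the first and last arcs. For a box $B$, let $v$ be the first tree node on the path with $B\notin\mathcal C_v$. Then $x\in B$ exactly when the first side of $B$ contains $I_v$ and its second side contains the strip used at the parent of $v$. If $v$ is the root, use $x_2$ in place of that strip. These are properties of the arc entering $v$, so $\mathbf 1[x\in B]$ is a sum of arc variables. The unit flow polytope is the required lift.

For $d>2$, take the union over all values of $d-2$ coordinates. ∎

## Appendix B Proof of Theorem 1

**Part (b).** In the grid instances of Proposition 1, each box now restricts only one coordinate. Split the coordinates into groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Then $\chi(x,x')=u(x)+u'(x')$, and Lemma 1 applies.

**Part (c).** Each of the $O(n)$ hyperplanes is divided by the others into $O(n^{d-1})$ pieces, and each piece borders at most two cells. The polytopes $C\cap\mathcal D$ therefore have $O(n^d)$ inequalities in total. Take their union.

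**Part (a).** Lemma 2 covers $d\le3$. For $d\ge4$, set
$$j=\lfloor d/2\rfloor,\qquad j'=d-j,\qquad t=n^{(j'-1)/(d-2)},\qquad t'=n^{(j-1)/(d-2)}.$$
Then $j,j'\ge2$, $tt'=n$, and
$$n^jt^{j'-1}=n^{j'}(t')^{j-1}=n^{\alpha(d)}.\tag{1}$$
Write grid points as $(x,x')$ and boxes as $B\times B'$, according to the first $j$ and last $j'$ coordinates.

*Blocks.* In each coordinate, give the gap between two consecutive values weight 1 plus the number of boxes whose side ends at that gap. The total weight is at most $3n$. For $1\le\lambda\le n$, a greedy scan gives a *$\lambda$-partition* into $O(n/\lambda)$ intervals, each of interior weight at most $\lambda$. A product of such intervals has sides of length $O(\lambda)$ and is cut by the projections of $O(\lambda)$ boxes.

Take $t$-partitions of the first $j$ coordinates. For each resulting product $P$, take $t'$-partitions of the last $j'$ coordinates. Refine them at all ends of the $O(t)$ boxes for which $B$ cuts $P$. Each of these coordinates still has $O(t)$ intervals. Their products $P'$ give the *blocks* $P\times P'$, of which there are $O((t')^jt^{j'})$ in total.

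If $B$ cuts $P$, then $B'$ does not cut $P'$. Hence, on a block, every box indicator depends only on $x$ or only on $x'$, and
$$\chi(x,x')=u(x)+u'(x').$$
Here $u$ is an affine image of the indicator vector of a grid instance of order $O(t)$ on $P$. Likewise, $u'$ comes from an instance of order $O(t')$ on $P'$.

Call $x\in P$ *safe* for the block if all of $\{x\}\times P'$ is feasible. Call it *critical* if this set contains both feasible and infeasible points. Define these terms for $x'\in P'$ symmetrically. In a feasible pair, either one member is safe or both are critical.

*Pairs with a safe member.* Maximizing each constraint over $P'$ describes the safe $x$ by $\kappa$ monotone constraints. The pairs with $x$ safe form the product of this set with $P'$, and the case of $x'$ is symmetric. By Lemma 2, these pairs cost
$$O\big((t^{j-1}+(t')^{j'-1})\log n\big)$$
per block. By (1), the total is $O(n^{\alpha(d)}\log n)$.

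*Critical pairs.* Fix $x$, and hence $P$. If $x$ is critical for $P\times P'$, then some constraint is both satisfied and violated on $\{x\}\times P'$. Fix that constraint and orient the coordinates so that it is nondecreasing.

Index the products $P'$ by the positions of their intervals. Group them into $O(t^{j'-1})$ diagonals in direction $(1,\dots,1)$. If a product contains a violating point, then all points of every later product on its diagonal violate the constraint. So each diagonal contributes at most one product, and $x$ is critical for $O(t^{j'-1})$ blocks.

Now fix $x'$. Each $P$ has exactly one block with $x'\in P'$, and criticality of $x'$ depends only on $P\times\{x'\}$. The same diagonal argument, applied to the products $P$, shows that $x'$ is critical for $O((t')^{j-1})$ blocks.

By (1), the number of critical points, summed over blocks, is $O(n^{\alpha(d)})$. Apply Lemma 1 to the critical points of each block and take the union of all pieces. This gives $S_d(n)=O(n^{\alpha(d)}\log^\kappa n)$, and Proposition 1 completes the proof. ∎

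## Appendix C Locally consistent distributions

Throughout, $q\ge3$. Let $P\subseteq E$ contain 0 and be closed under scalar multiplication. Call $P$ *round* if it is not contained in the union of two proper subspaces. Call it *rigid* if, for every subspace $E'$, every function $P\cap E'\to F$ that is linear on each subspace contained in $P\cap E'$ extends to a linear function on $E'$.

**Lemma 3.** *If $\dim E\ge1$ and $P$ is round and rigid, then $P=E$.*

The plane argument below is essentially that of [9, Lemma 3.4].

**Proof.** We induct on $\dim E$, the case of dimension 1 being immediate. Let $\dim E\ge2$, and use the language of projective points and lines.

For a point $x\in P$, the image of $P$ in $E/x$ is round. It is also rigid. Indeed, pull a function back to $P$ and extend it linearly; the extension vanishes on $x$ and so descends to the quotient. By induction, the image is all of $E/x$. Thus:

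(A) Every line through a point of $P$ contains a second point of $P$.

On a line not contained in $P$, values at the points of $P$ can be prescribed independently. Rigidity therefore gives:

(B) A line with three points in $P$ is contained in $P$.

If $P$ contained no line, rigidity would make its points linearly independent, contradicting roundness. So $P$ contains a line $L$. Suppose that $y\notin P$, and work in the plane spanned by $L$ and $y$.

Apply (A) to two lines through $y$ to obtain two points of $P$ outside $L$. The line $L'$ joining them meets $L$ at a point $x$, so $L'\subseteq P$ by (B). By (A), the line $xy$ has another point $z\in P$. Every other line through $z$ meets $L$ and $L'$ in distinct points, and so lies in $P$.

Hence all points of the plane outside $xy$ are in $P$. A second line through $y$ now has $q\ge3$ points in $P$. By (B), $y\in P$, a contradiction. ∎

A *complex* $\mathcal F$ is a nonempty family of subspaces of $E$ that is closed under taking subspaces. A *model* on $\mathcal F$ consists of a finite $F$-vector space $G$ and probability distributions $\mu_U$ on $\operatorname{Hom}(U,G)$, for $U\in\mathcal F$, that are consistent under restriction. A linear map $Y:E\to G$ *fits* $U$ if $Y|_U\in\operatorname{supp}\mu_U$.

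**Lemma 4.** *Let $E_1,\dots,E_\tau$ be a round family. Every complex $\mathcal F$ that contains all $E_j$ but not $E$ has a model in which no linear map fits all the $E_j$.*

**Proof.** We use the following fact. Let $U_0,U'\subseteq U$. Extending a linear map from $U_0$ uniformly at random to $U$ and then restricting to $U'$ has the same distribution as restricting to $U_0\cap U'$ and then extending uniformly to $U'$.

*Step 1: there is a model in which no linear map fits every member of $\mathcal F$.* It suffices to find such a model on $\{U\in\mathcal F:U\subseteq E'\}$ for some subspace $E'$. For general $U\in\mathcal F$, we then sample on $U\cap E'$ and extend uniformly.

Let $P$ be the union of $\mathcal F$, which is round. If $P\ne E$, Lemma 3 gives a subspace $E'$ and a function on $P\cap E'$ that is linear on each member of $\mathcal F$ in $E'$ but has no linear extension. Take point masses at its restrictions.

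If $P=E$, let $E'$ be a minimal subspace outside $\mathcal F$. Its dimension $e$ is at least 2. On each proper subspace of $E'$, take a uniformly random injective linear map into $F^{e-1}$. These distributions are consistent by symmetry. Any linear map $E'\to F^{e-1}$ vanishes on some one-dimensional subspace, which it does not fit.

*Step 2: induction on $|\mathcal F|$.* Let $(G,\mu)$ be the model from Step 1, and let $\mathcal S$ be the set of maps that fit all $E_j$. If $\mathcal S$ is empty, we are done. For $Y\in\mathcal S$, the members of $\mathcal F$ that $Y$ fits form a strictly smaller complex $\mathcal F_Y$ containing all $E_j$. By induction, it has a model $(G_Y,\mu^Y)$ in which no map fits all $E_j$.

Define a model on $\mathcal F$ with values in $G\oplus\bigoplus_{Y\in\mathcal S}G_Y$. Given $U$, draw the first component $y$ from $\mu_U$. For each $Y\in\mathcal S$, the subspace
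$$U_Y=\{u\in U:y(u)=Y(u)\}$$
belongs to $\mathcal F_Y$. Independently for each $Y$, draw a map from $\mu^Y_{U_Y}$ and extend it uniformly to $U$. This is the component indexed by $Y$. For $U'\subseteq U$ we have $U'_Y=U'\cap U_Y$, so the opening fact gives consistency.

Suppose that a map fits all $E_j$ in the new model. Its first component is some $Y\in\mathcal S$. When $y=Y|_{E_j}$, we have $(E_j)_Y=E_j$. Hence the component indexed by $Y$ fits all $E_j$ in $\mu^Y$, a contradiction. ∎

Next we make this model robust to revealing a few linear combinations of the rows of a matrix. For subspaces $U\subseteq F^k$ and $W\subseteq F^r$, let
$$\mathcal K(U,W)=\{Y\in F^{r\times k}: Yu=0\ \ \forall u\in U,\quad \xi^{\top}Y=0\ \ \forall\xi\in W\}.$$
This space is spanned by the matrices $av^\top$ with $a\in W^\perp$ and $v\in U^\perp$.

**Lemma 5.** *For every round family and integer $e\ge1$, there are an integer $r$, sets $A_j\subseteq\operatorname{Hom}(E_j,F^r)$ and a function $\Delta:F^{r\times k}\to\mathbb R$ with the following properties. Put $f_0(Y)=\tau-1-\sum_j\mathbf 1[Y|_{E_j}\in A_j]$.*

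*(a) $f_0\ge0$.*

*(b) $\sum_Y\Delta(Y)f_0(Y)\le-1/2$.*

*(c) If $U\ne E$ and $\dim W\le e$, then $\Delta$ has nonnegative sum on every coset of $\mathcal K(U,W)$.*

**Proof.** Apply Lemma 4 to the complex of all proper subspaces. Let $G_0=F^{r_0}$ and $\mu_U$ be the resulting model, and put $A_j^0=\operatorname{supp}\mu_{E_j}$.

There is a signed measure $\Delta_0$ on $F^{r_0\times k}$ whose marginal on each proper $U$ is $\mu_U$. To construct it, let $\omega=\exp(2\pi i/q)$. The character $Y\mapsto\omega^{\langle\Xi,Y\rangle}$ depends only on $Y|_U$ exactly when the row space of $\Xi$ lies in $U$. If this row space is proper, prescribe the Fourier coefficient given by its distribution in the model. Otherwise prescribe 0. Consistency gives the stated marginals, and conjugate symmetry makes $\Delta_0$ real.

Let $\Delta_1$ be the mixture of $\Delta_0$, with weight $1-1/(2\tau)$, and the uniform distribution, with weight $1/(2\tau)$. Every marginal of $\Delta_1$ on a proper subspace gives each point mass at least $\delta=q^{-r_0k}/(2\tau)$. Put $\gamma=\delta/\|\Delta_1\|_1$, and choose $\gamma'\in(0,1)$ with $1-\gamma\le(1-\gamma')^k$ and $(1+\gamma')^k\le1+\gamma$.

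Embed $G_0$ in $F^r$. For large $r$, there are vectors $b_1,\dots,b_{r^2}\in F^r$ such that:

1. Any $\tau q^k$ of them are linearly independent modulo $G_0$.
2. For every surjective linear map $\pi:F^r\to F^{e'}$ with $e'\le e$, each point of $F^{e'}$ is the image of a fraction $(1\pm\gamma')q^{-e'}$ of them.

Indeed, independent uniform vectors fail property 1 with probability at most $r^{O(1)}q^{-r}$. By the Chernoff bound, they fail property 2 with probability at most $q^{O(r)}\exp(-\Omega(r^2))$.

Let $Z=\sum_{v\in F^k}b_{\iota(v)}v^\top$, where the indices $\iota(v)$ are independent and uniform. Let $\Delta$ be the convolution of $\Delta_1$ with the distribution of $Z$, and let
$$A_j=\{y+Z|_{E_j}: y\in A_j^0,\ Z\text{ in its support}\}.$$

For (a), suppose that $Y|_{E_j}=y_j+Z_j|_{E_j}$ with $y_j\in A_j^0$ for every $j$. The $Z_j$ involve at most $\tau q^k$ of the vectors $b_i$. By property 1, some linear projection onto $G_0$ kills all these vectors. Composing $Y$ with it gives a map that fits all $E_j$, contrary to Lemma 4.

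For (b), $\Delta$ has total mass 1. Its marginal on $E_j$ is a probability distribution giving $A_j$ mass at least $1-1/(2\tau)$. Sum over $j$.

For (c), let the rows of $\pi:F^r\to F^{e'}$ be a basis of $W$. The coset of $Y^*$ is defined by $Y|_U=Y^*|_U$ and $\pi Y=\pi Y^*$. Choose a basis $v_1,\dots,v_g$ of $U^\perp$, and condition on the sum $Z'$ of the terms of $Z$ indexed by all other $v$.

For $Y'\in\operatorname{Hom}(E,G_0)$, the matrix $Y'+Z$ can lie in the coset only if
$$(Y'+Z')|_U=Y^*|_U.\tag{2}$$
If (2) holds, then $\pi(Y^*-Y'-Z')=\sum_ic_iv_i^\top$ for unique $c_i\in F^{e'}$. Membership in the coset means that $\pi b_{\iota(v_i)}=c_i$ for all $i$. This has probability $(1\pm\gamma)q^{-e'g}$.

If no $Y'$ satisfies (2), the conditional mass of the coset is 0. Otherwise those $Y'$ have $\Delta_1$-mass at least $\delta$, and the conditional mass is at least $q^{-e'g}(\delta-\gamma\|\Delta_1\|_1)=0$. ∎

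## Appendix D Proof of Theorem 3

Put $K=q^k$ and $p=\lceil N^{\varepsilon/(2K)}\rceil\ge2$. Choose an integer $t$ with $t\varepsilon/(2K)>c+k$, and apply Lemma 5 with $e=tk$. Set
$$\mathcal Y=F^{r\times k},\qquad \eta=\frac1{4\tau|\mathcal Y|},\qquad \eta'=\frac{\eta}{\|\Delta\|_1},\qquad D(Y)=\Delta(Y)+\eta.$$
Apart from $p$, none of these objects depends on $M$.

*Step 1: sunflowers.* Call a set of $p$ matrices in $F^{M\times k}$ a *sunflower with kernel* $U\subsetneq E$ if the vectors $Xu$ are all equal for each $u\in U$ and pairwise distinct for each $u\notin U$.

The Erdős–Rado lemma [10] says that any family of more than $K!(p-1)^K$ sets of size $K$ contains $p$ sets with identical pairwise intersections. Apply it to the sets $\{(u,Xu):u\in E\}$. It shows that any set of more than $K!p^K$ matrices contains a sunflower.

Take $v\in\mathcal V$. While its support contains a sunflower, subtract the largest multiple of that sunflower's indicator that keeps the function nonnegative. Each step shrinks the support. Thus $v$ is a nonnegative combination of at most $N^k$ sunflower indicators, plus a nonnegative remainder supported on at most $K!p^K$ points. Fix these decompositions. They involve at most $N^{c+k}$ sunflowers.

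*Step 2: a random linear map.* Let $\Theta\in F^{r\times M}$ be uniform. For a sunflower $S$ with kernel $U$, let $\nu$ be the distribution of $\Theta X$ for uniform $X\in S$. Its Fourier coefficients are
$$\hat\nu(\Xi)=\frac1p\sum_{X\in S}\omega^{\langle\Xi,\Theta X\rangle}.$$
Call $\Xi$ *large* if $|\hat\nu(\Xi)|>\eta'$. Call $\Theta$ *good for $S$* if there is a subspace $W$, with $\dim W\le e$, such that every large $\Xi$ is orthogonal to $\mathcal K(U,W)$.

If $\Theta$ is not good, we can successively choose large $\Xi_1,\dots,\Xi_t$ with $\Xi_i$ not orthogonal to $\mathcal K(U,W_{i-1})$. Here $W_{i-1}$ is spanned by the columns of $\Xi_1,\dots,\Xi_{i-1}$.

Fix any sequence with this nonorthogonality property, and fix $i$. There is $a\in W_{i-1}^\perp$ such that $u=\Xi_i^\top a\notin U$. Replace $\Theta$ by $\Theta+a\theta^\top$, with $\theta\in F^M$ independent and uniform. This preserves the distribution of $\Theta$ and leaves all earlier coefficients unchanged. It multiplies the term of $X$ in $\hat\nu(\Xi_i)$ by $\omega^{\theta^\top Xu}$.

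The vectors $Xu$ are distinct, so $\mathbb E_\theta|\hat\nu(\Xi_i)|^2=1/p$. Given that the earlier matrices are large, $\Xi_i$ is therefore large with probability at most $1/(p\eta'^2)$. A union bound over sequences gives
$$\Pr[\Theta\text{ is not good for }S]\le\left(\frac{|\mathcal Y|}{p\eta'^2}\right)^t=o(N^{-c-k}).$$
For large $M$, we can fix a $\Theta$ that is good for all sunflowers from Step 1.

*Step 3: every sunflower has nonnegative weight.* Take one of these sunflowers, with its $U$, $W$ and $\nu$. Let $\bar\nu$ be obtained by averaging $\nu$ over each coset of $\mathcal K(U,W)$. This keeps the Fourier coefficients orthogonal to $\mathcal K(U,W)$ and deletes the others, none of which is large. Fourier inversion gives $\|\nu-\bar\nu\|_\infty\le\eta'$.

For every $Y_0\in\mathcal Y$, Lemma 5(c) gives $\sum_Y\bar\nu(Y)\Delta(Y+Y_0)\ge0$. Hence
$$\frac1p\sum_{X\in S}D(\Theta X+Y_0)\ge\eta-\eta'\|\Delta\|_1=0.\tag{3}$$

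*Step 4: the objective.* By Lemma 5(b), $\sum_YD(Y)f_0(Y)\le-1/2+\eta\tau|\mathcal Y|=-1/4$. Averaging over shifts gives a $Y_0$ for which $f(X)=f_0(\Theta X+Y_0)$ satisfies
$$\sum_{X\in\Omega}D(\Theta X+Y_0)f(X)\le-\frac{|\Omega|}{4|\mathcal Y|}.\tag{4}$$
This $f$ has the required form, and it is nonnegative by Lemma 5(a).

Suppose that $f|_\Omega$ is a nonnegative combination of $\lambda$ members of $\mathcal V$. By Step 1, it is a nonnegative combination of our sunflower indicators plus a remainder $g$. We have $0\le g\le f\le\tau$, and the support of $g$ has at most $\lambda K!p^K$ points. By (3) and (4),
$$\lambda K!p^K\,\tau\|D\|_\infty\ge\frac{|\Omega|}{4|\mathcal Y|}.$$
Since $p^K=O(N^{\varepsilon/2})$, we obtain $\lambda\ge|\Omega|N^{-\varepsilon}$ for large $M$. ∎

## Appendix E Proofs of Theorem 2 and Corollary 1

### E.1 Three linear systems

For each part we choose an integer matrix $H$ with independent rows and columns indexed by $[d']\times[h]$. We also choose subsets $V_1,\dots,V_\tau$ of the columns, called *views*. With $k=\dim\ker H$, we require:

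(R1) Every view has fewer than $k$ elements.

(R2) For any two nonzero vectors in $\ker H$, some view meets the supports of both.

In parts (a) and (b), the first $h$ rows of $H$ will be the *level sums* $\sum_i\xi_{ia}$, for $a=1,\dots,h$.

*Parts (b) and (c).* Take $h=1$, $d'=2k-1$, and singleton views. For (b), let $k=\lceil d/2\rceil$ and let $H$ have rows $(i^\ell)_{i\in[d']}$ for $\ell=0,\dots,k-2$. For (c), let $k=d$ and choose $H$ with kernel $\{(a_i\cdot w)_i:w\in\mathbb R^d\}$. In both cases $k\ge2$, and every nonzero kernel vector has at least $k$ nonzero entries out of $2k-1$. This gives (R1) and (R2).

*Part (a).* Take $d'=d$ and any $h\ge1$. The views are
$$\{(i,1),\dots,(i,a)\}\cup\{(i',1),\dots,(i',h-a)\},\qquad i\ne i',\quad 0\le a\le h.$$
For nonempty $J\subseteq[d]$, let $Z(J,u)$ be the space of vectors with zero level sums that are supported on the last $u$ levels of the features in $J$. Its dimension is $(|J|-1)u$.

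Add $g=\lfloor(h+1)\sigma\rfloor$ rows to the level sums. Choose them so that all rows are independent and $\ker H\cap Z(J,u)=\{0\}$ whenever $\dim Z(J,u)\le g$. Each requirement holds outside the zero set of a nonzero polynomial in the new entries, so an integer choice exists. Since $g\le h(d-2)/2$,
$$k=(d-1)h-g>h,\qquad k/h\ge\alpha(d)-\sigma/h.\tag{5}$$
The first inequality gives (R1).

Suppose that $\xi,\xi'$ violate (R2). Each whole feature is a view. So if $J$ is the set of features on which $\xi$ is nonzero, then $\xi'$ is supported on $J'=[d]\setminus J$. Let $a,a'$ be the first levels on which $\xi,\xi'$ are nonzero. No view meets both supports, so $a+a'\ge h+1$.

Thus $\xi\in Z(J,u)$ and $\xi'\in Z(J',u')$ with $u+u'\le h+1$. Average the two dimensions with weights $(|J'|-1)/(d-2)$ and $(|J|-1)/(d-2)$. The smaller dimension is at most
$$\frac{(|J|-1)(|J'|-1)}{d-2}(u+u')\le\sigma(h+1),$$
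and hence at most $g$. So $\xi=0$ or $\xi'=0$, a contradiction.

### E.2 Digits

Condition (R2) can be restated as follows. Whenever the views are divided into two classes, the columns outside the union of one of the classes are independent. This property and the rank of $H$ are preserved modulo every sufficiently large prime $q$.

For such a $q$, parametrize the kernel modulo $q$ as $\{(\zeta^\top\ell_{ia})_{i,a}:\zeta\in F^k\}$. Let $E_j$ be spanned by the vectors $\ell_{ia}$ with $(i,a)\in V_j$. By (R1), $E_j$ is proper. If two hyperplanes covered all the $E_j$, then each $E_j$ would lie in one of them, because no vector space is a union of two proper subspaces. This would contradict (R2). Hence the family is round.

Let $c_H$ be the largest $\ell_1$-norm of a row of $H$, and put $C=(2c_H)^{d'h-k}$. On $\{0,\dots,q-1\}^{d'h}$, the map $H$ takes at most $Cq^{d'h-k}$ values. Translate a largest fiber by the negative of one of its points. We obtain sets $D_{ia}$, each consisting of $q$ consecutive integers in $(-q,q)$, whose product contains at least $q^k/C$ vectors of $\ker H$.

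An *array* $x$ has $M$ rows and columns $x_{ia}\in D_{ia}^M$. Write $x_i=(x_{i1},\dots,x_{ih})$. Call $x$ *balanced* if all its rows lie in $\ker H$. Reduction modulo $q$ sends balanced arrays injectively to matrices $X\in F^{M\times k}$, defined by $x_{ia}\equiv X\ell_{ia}$. Let $\Omega$ be the image. With $N=q^M$,
$$|\Omega|\ge N^{k-\log_qC}.\tag{6}$$
The columns in $V_j$ determine $X|_{E_j}$. We can therefore regard any $\varphi_j(X|_{E_j})$ as a function of these columns, setting it to 0 where it is undefined.

We aggregate equations by the usual positional encoding [11]. For an integer sequence $y$, let $\langle y\rangle$ be its value in base $2c_Hq+1$, with the first entry most significant. This map is linear. On sequences of a given length with entries in $[-c_Hq,c_Hq]$, it is injective and preserves lexicographic order. Put $\delta=1/(4c_H)$.

### E.3 The ensembles

We build an ensemble with $\Theta(N^h)$ leaves and, for each $X\in\Omega$, a feasible *test point* lying on no split hyperplane. For any functions $\varphi_j$ as in Theorem 3, we then give scores $s$ such that
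$$s\cdot z\le\tau-1\ \text{ on }\Gamma,\qquad \tau-1-s\cdot z=f(X)\ \text{ at the test point of }X.\tag{7}$$
The splits and the test points do not depend on the $\varphi_j$.

*Parts (a) and (b).* Let $H_i$ consist of the columns of $H$ for feature $i$. Define $v_i(x_i)=\langle H_ix_i^\top\rangle$, reading the matrix row by row. Its first $h$ rows are $x_{i1}^\top,\dots,x_{ih}^\top$. So $v_i$ is injective and orders the $x_i$ lexicographically. Also, $\sum_iv_i(x_i)=\langle Hx^\top\rangle$ is zero exactly when $x$ is balanced.

Let the range of $w_i$ contain all values of $v_i$ with a margin of 1. If $d'<d$, give the unused feature the range $[0,1]$. Impose $\sum_iw_i\le0$. There are two kinds of trees.

- For each $i\le d'$, a *window tree* splits $w_i$ at $v\pm\delta$ for each of the $N^h$ values $v$ of $v_i$. The window around $v$ has score $v$. The other leaves have a score so negative that using any of them makes the total at most $\tau-1$.
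- For each view $V_j$, a *view tree* identifies the columns in $V_j$. Values of $v_i$ with the same first $a$ columns are consecutive in sorted order. Half-integer thresholds therefore separate them into $N^a$ intervals. Doing this for each feature in the view gives $N^h$ leaves, which are scored by $\varphi_j$.

In part (b), all these trees use one feature.

Consider a point of $\Gamma$ that uses only windows, and let $x$ be the array they specify. Since $\delta<1/2$, the view trees select the leaves corresponding to $x$. The integer $\sum_iv_i(x_i)$ is at most $d'\delta<1$, so it is nonpositive. If it is negative, the total score is at most $\tau-1$. If it is zero, then $x$ is balanced and the total is $\tau-1-f(X)$.

The test point of $X$ has $w_i=v_i(x_i)$, with any unused feature equal to 0. This proves (7).

*Part (c).* Tree $i$ splits $a_i\cdot w$ at $\langle x_i\rangle\pm\delta$ for each of the $N$ possible columns $x_i$. The window around $\langle x_i\rangle$ has score $\varphi_i(x_i)$. All other leaves have score 0.

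If some tree is outside its windows, the total is at most $\tau-1$. Otherwise the windows specify an array $x$. For each row $\ell$ of $H$ we have $\sum_iH_{\ell i}\,a_i\cdot w=0$, so
$$\Big|\Big\langle\sum_iH_{\ell i}x_i\Big\rangle\Big|\le c_H\delta<1.$$
Thus $x$ is balanced, and the total is $\tau-1-f(X)$.

For balanced $x$, the vector $(\langle x_i\rangle)_i$ lies in $\ker H$. It therefore equals $(a_i\cdot w)_i$ for some $w$, which is the test point. Take $\mathcal B$ large enough to contain all test points. Again (7) holds.

### E.4 Counting the effort

Fix $\varepsilon'>0$. In part (a), choose $h$ with $\sigma/h\le\varepsilon'$. Then choose $q$ large enough that also $\log_qC\le\varepsilon'$. Given $n$, take the largest $M$ for which the ensemble has at most $n$ leaves. Then $n=\Theta(N^h)$.

Consider a relaxation scheme of size $R$. We may assume $R\le n^d$, since otherwise the claim is trivial. There are fewer than $2d$ split directions, and a region is determined by at most two thresholds in each. So there are at most $n^{4d}$ regions.

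For each region $\rho$ and each test point in it, fix a preimage in $Q_\rho$. Each inequality of $Q_\rho$ defines a nonnegative function on $\Omega$, equal to its slack at that preimage for test points in $\rho$ and to 0 for the others. Let $\mathcal V$ contain all these functions and the indicators $\mathbf 1_\rho$. Then $|\mathcal V|\le N^c$ for a constant $c$.

Apply Theorem 3 with $\varepsilon'$, and use the scores from (7). Take a certificate with $L$ regions. For each of its regions $\rho$, the inequality $s\cdot z\le\tau-1$ is valid on $Q_\rho$. If $\rho$ contains a test point, Farkas's lemma expresses $f\,\mathbf 1_\rho$ as a nonnegative combination of at most $R+1$ members of $\mathcal V$.

Each test point lies in exactly one region of the certificate. Summing therefore expresses $f|_\Omega$ with at most $L(R+1)$ members. By Theorem 3 and (6),
$$L(R+1)\ge N^{k-2\varepsilon'}.$$
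Hence $RL$ is at least a constant multiple of $n^{k/h-2\varepsilon'}$. The ratio $k/h$ is at least $\alpha(d)-\varepsilon'$ in part (a), by (5). It equals $\lceil d/2\rceil$ in part (b) and $d$ in part (c). Taking $\varepsilon'=\varepsilon/4$ proves Theorem 2. ∎

**Proof of Corollary 1.** The upper bounds follow from Lemma 1 and from enumeration of cells, respectively.

For the knapsack lower bound, use the construction of part (b). Give item $x_i$ of class $i$ weight $v_i(x_i)$ and profit $v_i(x_i)+\varphi_i(x_i)$, and set the capacity to 0. For even $d$, add a class with one item of weight and profit 0. Shifting the weights in each class, and the capacity with them, makes all weights positive.

For the ReLU lower bound, use the construction of part (c). Replace each window indicator by the tent function of height 1 supported on that window. A tent is a linear combination of three ReLU outputs.

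In both cases (7) holds for the resulting linear objective, by the same arguments. Section E.4 with a single region gives the lower bounds. ∎
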